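# What Does a Long Hyperperiod Buy? Harmonic versus Arbitrary Control Frequencies under Fast Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $m$ action variables of a Markov decision process are held for $c_1,\dots,c_m$ steps, an optimal policy may have to track time modulo the hyperperiod $L=\operatorname{lcm}(c)$. A designer can keep $L$ small by choosing *harmonic* periods, each dividing the next. We ask what this restriction costs when the total number of action updates per unit time is fixed. We answer the question for finite continuous-time systems with unique optimal actions, to first order in the time step with $c$ fixed. For every $c$, an explicit formula gives, within a factor $2.09$, the largest factor by which $c$ can beat all harmonic choices. The largest such factor is asymptotic to $\ln m/(4\ln^2 2)$ for $m$ variables, and to $\ln L/(4\ln 2\cdot\ln\ln L)$ for hyperperiods up to $L$. Harmonic periods are also exactly those for which every such system has a first-order optimal policy that does not count time. For quadratic tracking of a Brownian motion with vector-valued action variables, both asymptotic laws hold at every size of the time step.

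## 1 Introduction

A controller with several actuators rarely needs to update all of them equally often. Lee, Lee and Kim [1] model this by a factored-action MDP (FA-MDP) in which variable $i$ may change only at multiples of $c_i$. They show that a policy of period $L=\operatorname{lcm}(c)$ is optimal, and their Action-Persistent Policy Iteration (AP-PI) finds one by maintaining $L$ value functions.

They take $c$ as given. Often, however, the designer chooses $c$, subject to a processor or network that carries a limited number of updates per second. Harmonic periods such as $(4,4,8)$ give $L=\max_i c_i$. Nearby periods such as $(4,5,7)$ give a much larger $L$, but they spread the updates over time, so that some actuator can respond sooner to a disturbance. How much performance can the longer hyperperiod buy?

Earlier work treats two special cases. The first is a single clock. Metelli et al. [2] bound the loss from repeating actions, and Zhong and Ouyang [3] find its exact first-order coefficient in jump control, allowing ties and risk sensitivity. The second is several clocks with a structured cost. Period assignment in real-time control uses sums of per-task costs [4, 5]. In inventory theory, power-of-two periods are within about 2% of optimal [6], even with submodular joint setup costs [7]. In an FA-MDP the variables interact arbitrarily, and we will see that no constant-factor guarantee survives.

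We work with finite systems that have unique optimal actions, and let the time step tend to zero. We first find the leading loss for any number of clocks (Theorem 1). We use it to show that the non-stationarity identified in [1] is dispensable at first order precisely for harmonic $c$ (Theorem 2). Our main results determine the possible gain of each $c$ over harmonic periods up to a factor $2.09$ (Theorem 3), and its maximum in terms of $m$ or $L$ with sharp leading constants (Theorem 4). For a class of continuous-action problems, Theorem 4 needs no limit in the time step (Theorem 5).

## 2 Preliminaries

A *system* has a finite state space $\mathcal S$, a finite action space $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$, jump rates $q(s'|s,a)$, reward rates $r(s,a)$, a discount rate $\beta>0$ and an initial state $s_0$. Let $V^*$ be the optimal value when the action can change at any moment. The *gap* of an action is

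$$\Delta(s,a)=\beta V^*(s)-r(s,a)-\sum_{s'\ne s}q(s'|s,a)\big(V^*(s')-V^*(s)\big).$$

The Bellman equation says $\min_a\Delta(s,a)=0$. **We assume that every state has a unique optimal action $a^*(s)$**, as is the case for almost every $r$. By Dynkin's formula, the *loss* of a policy is

$$\ell(\pi):=V^*(s_0)-V^\pi(s_0)=\mathbb E\int_0^\infty e^{-\beta t}\Delta(s_t,a_t)\,dt.\tag{1}$$

Observing the system and acting at times $0,h,2h,\dots$ gives an FA-MDP with discount factor $e^{-\beta h}$.

**Definition 1.** Let $c$ be a vector of $m$ positive integers. Variable $i$ *ticks* at step $n$ if $c_i\mid n$. A policy, possibly randomized and history-dependent, is *$c$-persistent* if each variable changes only when it ticks [1]. The vector $c$ is *harmonic* if, after sorting, each entry divides the next.

We write $\ell_h(c)$ for the least loss of a $c$-persistent policy. This is the loss of the policy returned by AP-PI. Throughout, $[k]=\{1,\dots,k\}$.

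## 3 The Loss from Action Persistence

### 3.1 Recovering from a Jump

After a jump from $s$ to $s'$, the controller must move from $a^*(s)$ to $a^*(s')$ using the ticks that follow. If the jump occurs at time $\theta h$, its *recovery cost* is

$$K_{ss'}(\theta)=\min_\alpha\int_0^L\Delta(s',\alpha(u))\,du.$$

The minimum is over paths in $\mathcal A$ that start at $a^*(s)$ and whose $i$-th coordinate changes only when $u>0$ and $\theta+u\in c_i\mathbb Z$. All variables tick together within $L$ steps, and from then on a minimizing path costs nothing.

Let $p_t^*$ be the law of the state under the policy $a^*$. For $\theta$ uniform on $[0,L)$, define

$$\nu(s,s')=q(s'|s,a^*(s))\int_0^\infty e^{-\beta t}p_t^*(s)\,dt,\qquad \chi(c)=\sum_{s\ne s'}\nu(s,s')\,\mathbb E K_{ss'}(\theta).$$

**Theorem 1.** *For a fixed system and a fixed $c$, $\ \ell_h(c)=h\chi(c)+O(h^2)$ as $h\to0$.*

All proofs are in the appendices. For a single clock, $\chi$ is the discounted, risk-neutral form of the coefficient in [3].

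### 3.2 When Must a Policy Count Time?

For $I\subseteq[m]$, let $g_{ss'}(I)$ be the minimum of $\Delta(s',a)$ over actions that agree with $a^*(s)$ outside $I$. Define

$$g(I)=\sum_{s\ne s'}\nu(s,s')\,g_{ss'}(I).$$

This is the gap that remains when only the variables in $I$ can respond. It is nonincreasing in $I$, and $g([m])=0$.

Call a policy *clock-free* if its action distribution depends only on the current state, the previous action and the set of variables ticking now. An example is the *greedy policy*, which minimizes $\Delta(s,\cdot)$ over the ticking variables. It requires only the solution of the problem without persistence.

**Theorem 2.** *(a) If $c_1\mid c_2\mid\dots\mid c_m$, then in every system the greedy policy has loss $h\chi(c)+O(h^2)$, and*

$$\chi(c)=\frac12\sum_{i=1}^m c_i\big(g([i-1])-g([i])\big).$$

*(b) If $c$ is not harmonic, there is a two-state system in which every clock-free policy has loss at least $h\big(\chi(c)+\frac1{4L}\big)-O(h^2)$.*

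Harmonic periods therefore remove the need for $L$ value functions at first order. We now turn to what they cost.

## 4 Harmonic versus Arbitrary Frequencies

Let $B(c)=\sum_i1/c_i$. A budget of $b$ updates per unit time allows the time step $h=B(c)/b$. By Theorem 1, the resulting loss is

$$\frac{F(c)}b+O(b^{-2}),\qquad\text{where }F(c)=B(c)\chi(c).$$

If $g(\emptyset)=0$, then $F$ vanishes for every $c$. Otherwise it is positive for every $c$.

**Definition 2.** For a given system, let $F_{\rm harm}$ be the infimum of $F$ over harmonic vectors. The *gain* of $c$ is

$$\operatorname{Gain}(c)=\sup\frac{F_{\rm harm}}{F(c)},$$

where the supremum is over systems with $m$ action variables and $g(\emptyset)>0$.

The gain compares losses at equal budgets. Equivalently, it is the largest factor by which a harmonic design may need to increase its budget to match $c$.

### 4.1 The Gain of a Given Persistence Vector

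Let $\tau_i$ be the time, in steps, from the uniform phase $\theta$ to the next tick of variable $i$. Each $\tau_i$ is uniform on $(0,c_i]$, and the joint law reflects the arithmetic of $c$. Let $T_n$ be the mean of the $n$-th smallest $\tau_i$, that is, the mean wait until $n$ different variables have ticked. Set

$$\Lambda(c)=\frac{1}{B(c)}\sum_{n=1}^m\frac1{2T_n},\qquad \rho=\frac1{2\ln^22}=1.0406\ldots$$

**Theorem 3.** *For every $c$,*

$$\Lambda(c)\le\operatorname{Gain}(c)\le2\rho\,\Lambda(c).$$

*Moreover $\Lambda(c)\ge1$, with equality if and only if $c$ is harmonic.*

Thus every non-harmonic vector beats all harmonic vectors on some system. For $c=(2,3)$ we have $T_1=5/6$, $T_2=5/3$ and $\Lambda=27/25$.

A large gain requires variables that can substitute for one another. Call the variables *complements* if $g$ is submodular, meaning that the benefit $g(I)-g(I\cup\{i\})$ of freeing a variable $i\notin I$ is nondecreasing in $I$. In that case the familiar constant-factor guarantee [6, 7] carries over.

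**Proposition 1.** *If the variables are complements, then $F_{\rm harm}\le\rho F(c)$ for every $c$.*

### 4.2 The Largest Possible Gain

Group the variables by period, and let $p_j$ be the fraction of $B(c)$ used by group $j$. Let $H(c)=-\sum_jp_j\ln p_j$ be the entropy of this split.

**Theorem 4.** *For every $c$, with an absolute implied constant,*

$$\operatorname{Gain}(c)\le\frac{H(c)}{4\ln^22}+O\big(\ln(H(c)+2)\big).\tag{2}$$

*As $m\to\infty$ and $L_0\to\infty$, respectively,*

$$\sup_{c\in\mathbb N^m}\operatorname{Gain}(c)\sim\frac{\ln m}{4\ln^22},\qquad \sup_{c:\ \operatorname{lcm}(c)\le L_0}\operatorname{Gain}(c)\sim\frac{\ln L_0}{4\ln2\cdot\ln\ln L_0}.\tag{3}$$

*The second supremum allows any number of variables. Two-state systems with binary action variables attain both asymptotics.*

In the extremal system, the gap after $n$ variables have responded is about $1/n$, whichever variables they are. With many well-mixed clocks, each tick is the first response to a recent jump, the tenth response to an older one, and the hundredth response to one older still. A harmonic design must spend a separate part of its budget on each of these scales.

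## 5 Continuous Actions

A *tracking system* has a standard Brownian motion $s_t\in\mathbb R^d$ as its state, action variables $a^i\in\mathbb R^{d_i}$, and loss rate $|Cs-Ma|^2$. We require $\operatorname{range}C\subseteq\operatorname{range}M$, so continuous control has zero loss. The criterion is the long-run average loss, over policies with square-integrable actions.

For a column $\xi$ of $C$, define $K_\xi$ and $g_\xi$ as in Section 3, with starting action $0$ and gap $|\xi-Ma|^2$. Put $\chi(c)=\sum_\xi\mathbb EK_\xi(\theta)$ and $g=\sum_\xi g_\xi$.

**Theorem 5.** *In a tracking system, the least average loss of a $c$-persistent policy is exactly $h\chi(c)$, for every $c$ and every $h>0$. If the gain is defined over tracking systems, then (2), (3), Proposition 1 and the upper bound of Theorem 3 remain true.*

## 6 Discussion and Conclusion

In the settings studied here, harmonic periods cost at most a logarithmic factor in the number of actuators, and that factor can be necessary. Exploiting it is expensive. By (3), a gain of $x$ requires a hyperperiod of at least $16^{(1-o(1))x\ln x}$.

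The results have three limitations. For finite systems they are first-order statements with $c$ fixed, and the error terms depend on $c$. They exclude ties between optimal actions. Finally, as in [1], all clocks start together. Staggered starts would spread the ticks without enlarging $L$, so the law in terms of $L$ is specific to this model.

## Appendix A  Proof of Theorem 1

Let $\lambda>0$ bound the total jump rate. We realize the system with a Poisson process of rate $\lambda$. At each *ring* of this process, the state moves to $s'$ with probability $q(s'|s,a)/\lambda$ and otherwise stays put. A jump out of $s$ is *clean* if the action in force is $a^*(s)$.

**Lemma 1.** *Let $f_{ss'}$ be bounded, measurable and $L$-periodic. For any $c$-persistent policy with loss $\ell$,*

$$\mathbb E\sum_{\text{clean jumps }(t,s,s')}e^{-\beta t}f_{ss'}(t/h)=\sum_{s\neq s'}\nu(s,s')\,\mathbb Ef_{ss'}(\theta)+O(\ell+h).$$

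*The implied constant depends only on the system, $L$ and $\sup|f|$.*

*Proof.* Let $p_t(s)=\Pr(s_t=s,\ a_t=a^*(s))$. By the compensation formula, the left side is

$$\sum_{s\ne s'}q(s'|s,a^*(s))\int_0^\infty e^{-\beta t}p_t(s)f_{ss'}(t/h)\,dt.$$

Let $\varepsilon_t=\Pr(a_t\ne a^*(s_t))$. Since optimal actions are unique, (1) gives $\int e^{-\beta t}\varepsilon_t\,dt=O(\ell)$.

The law of $s_t$ satisfies the forward equation of the policy $a^*$, up to a forcing term of $\ell_1$-norm at most $4\lambda\varepsilon_t$. Markov semigroups do not expand this norm, so

$$\|p_t-p_t^*\|_1\le\varepsilon_t+4\lambda\int_0^t\varepsilon_u\,du.$$

Replacing $p_t$ by $p_t^*$ therefore changes the expression by $O(\ell)$.

The derivative of $e^{-\beta t}p_t^*(s)$ is integrable, and $f_{ss'}(t/h)-\mathbb Ef_{ss'}(\theta)$ has a primitive of size $O(h)$. Integration by parts shows that replacing $f_{ss'}$ by its mean changes the expression by $O(h)$. ∎

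*Proof of Theorem 1.* For the lower bound, take any $c$-persistent policy and a clean jump at time $t$. With conditional probability $e^{-\lambda Lh}$, there is no ring in $(t,t+Lh]$. In that event the interval contributes at least $he^{-\beta(t+Lh)}K_{ss'}(t/h)$ to (1). Such ring-free intervals are disjoint. By Lemma 1,

$$\ell\ge he^{-(\lambda+\beta)Lh}\big(\chi(c)-O(\ell+h)\big),\tag{4}$$

and hence $\ell\ge h\chi(c)-O(h^2)$.

For the upper bound, split time into cycles of $L$ steps. At the start of a cycle, choose $a^*(s)$ for the current state $s$. If a different state $s'$ is first observed at step $n$, follow a minimizing path for $K_{ss'}(\theta)$, $\theta\in(n-1,n)$, until the cycle ends. The same actions are minimizing for all $\theta$ in this interval.

A cycle with at most one ring either costs nothing, or contains one clean jump and costs at most $he^{-\beta t}K_{ss'}(t/h)$. A cycle has two or more rings with probability $O(h^2)$, and then costs $O(h)$. The discounted number of cycles is $O(1/h)$. Lemma 1 now gives

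$$\ell\le h\big(\chi(c)+O(\ell+h)\big)+O(h^2),$$

so $\ell\le h\chi(c)+O(h^2)$. ∎

## Appendix B  Proof of Theorem 2

For $x\in(0,\infty)^m$, define

$$G(x)=\int_0^\infty g(\{i:x_i\le u\})\,du.$$

This is the Lovász extension of $I\mapsto g([m]\setminus I)$. If $x_1\le\dots\le x_m$, it equals $\sum_ix_i\big(g([i-1])-g([i])\big)$. In particular, $G$ is homogeneous, and it is linear on the vectors that respect any fixed ordering of the coordinates.

**Lemma 2.** *For every $c$, $\ \chi(c)\ge\mathbb EG(\tau)$. If $c$ is harmonic, the greedy path attains each recovery cost and $\chi(c)=G(c)/2$.*

*Proof.* By time $u$ after a jump, only the variables in $I(u)=\{i:\tau_i\le u\}$ can have changed. Every path therefore satisfies $\Delta(s',\alpha(u))\ge g_{ss'}(I(u))$. Integrating and averaging gives the inequality.

Now let $c_1\mid\dots\mid c_m$. Whenever $I(u)$ grows, all its members tick together, so the greedy choice attains $g_{ss'}(I(u))$. Later greedy choices do not increase the gap. Thus equality holds at all times. Finally, $\tau_1\le\dots\le\tau_m$, so $\mathbb EG(\tau)=G(\mathbb E\tau)=G(c)/2$. ∎

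*Proof of Theorem 2.* (a) The greedy policy starts each cycle at $a^*(s)$ and holds this action while the state is unchanged. After a single jump it follows a minimizing path, by Lemma 2. The upper-bound argument of Appendix A applies, and Lemma 2 gives the formula.

(b) Relabel so that $c_1<c_2$ and $c_1\nmid c_2$. With $d=\gcd(c_1,c_2)$, we have $c_1\ge2d$ and $c_2\ge c_1+d$.

Let the first two variables be binary, and give each other variable a single value. The system starts in state $0$ and jumps to the absorbing state $1$ at rate $1$, whatever the action. Take $\beta=1$, so that $\nu(0,1)=1/2$. The rewards are

$$r(0,a)=-\mathbf 1\{a\ne00\},\quad r(1,00)=-1,\quad r(1,10)=r(1,01)=-\tfrac32,\quad r(1,11)=0.$$

Then $V^*=0$ and $\Delta=-r$.

Choose $n\in(0,L)$ with $c_1\mid n$ and $n\equiv-d\pmod{c_2}$, and put $n'=L-n$. These steps are distinct because $c_2\ge3d$. The same variables tick at both, including variable 1 but not variable 2. A clock-free policy that holds $00$ in state $1$ therefore moves to $10$ with the same probability $p$ at both steps.

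- Suppose $\theta\in(n-1,n)$. Moving lets the controller reach $11$ after $d$ steps, at a further cost of $3d/2$. Waiting has a further cost of at least $c_1\ge2d$. So waiting wastes at least $1/2$.
- Suppose $\theta\in(n'-1,n')$. Variable 2 next ticks $c_2-d\ge c_1$ steps after $n'$. A path that moves can be improved by using $00$ in place of $10$ on $[n',n'+c_1)$. So moving wastes at least $1/2$.

Let $f(\theta)$ be the policy's expected cost over the $L$ steps after a clean jump at phase $\theta$. It is $L$-periodic, lies between $K_{01}$ and $3L/2$, and satisfies

$$\mathbb Ef(\theta)\ge\mathbb EK_{01}(\theta)+\frac{(1-p)+p}{2L}.$$

Repeating the derivation of (4) with $f$ in place of $K_{01}$ proves the claim. ∎

## Appendix C  Proof of Theorem 3

We use randomized power-of-two rounding [6, 8]. Take $U$ uniform on $[0,1)$, and let $\hat x$ be the least point of the grid $2^{U+\mathbb Z}$ that is at least $x$. Then $\log_2(\hat x/x)$ is uniform on $[0,1)$, so

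$$\mathbb E\hat x=\frac x{\ln2},\qquad\mathbb E\frac1{\hat x}=\frac1{2x\ln2}.\tag{5}$$

Any vector $x$ with entries on the grid is a multiple of a harmonic integer vector. By Lemma 2 and homogeneity,

$$F_{\rm harm}\le\tfrac12G(x)\sum_i1/x_i\quad\text{for such }x.\tag{6}$$

We also use that nonnegative random variables satisfy $\inf XY\le(\mathbb E\sqrt{XY})^2\le\mathbb EX\,\mathbb EY$.

**Lemma 3.** *For every $x\in(0,\infty)^m$, $\ F_{\rm harm}\le\frac\rho2G(x)\sum_i1/x_i$.*

*Proof.* Rounding respects the ordering of the coordinates, so $\mathbb EG(\hat x)=G(x)/\ln2$. Apply (6) to $\hat x$ and use (5). ∎

The lower bounds use *quorum systems*. Given $w_1,\dots,w_m>0$, take the states, transitions and discount rate of Appendix B, with $m$ binary variables and

$$r(0,a)=-\mathbf 1\{a\ne0\},\qquad r(1,a)=-2\sum_{n>|a|}w_n,$$

where $|a|$ is the number of ones. Optimal actions are unique, and $g(I)=\sum_{n>|I|}w_n$. Switching each variable on at its first tick is a minimizing path. Hence, for every $c$,

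$$\chi(c)=\mathbb EG(\tau)=\sum_nw_nT_n.\tag{7}$$

For a sorted harmonic vector $c'$, this gives

$$2F(c')=\Big(\sum_nw_nc'_n\Big)\Big(\sum_n1/c'_n\Big).\tag{8}$$

*Proof of Theorem 3.* **Lower bound.** Take the quorum system with $w_n=T_n^{-2}$. By (8) and Cauchy–Schwarz, $F_{\rm harm}\ge\frac12(\sum_n1/T_n)^2$. By (7), $F(c)=B(c)\sum_n1/T_n$. The ratio is at least $\Lambda(c)$.

**Upper bound.** Fix any system. For $0\le n\le m$, let $I_n$ minimize $g$ among sets of size $n$, and put $w_n=g(I_{n-1})-g(I_n)\ge0$ for $n\ge1$. Since $g(I)\ge g(I_{|I|})$, Lemma 2 gives $\chi(c)\ge\sum_nw_nT_n$.

The sets $I_n$ need not be nested, so we merge them by the standard doubling device. Let $k(u)=\#\{n:\hat T_n\le u\}$, and let $x_i$ be the least grid point $t$ with $i\in I_{k(t)}$. This point exists because $I_0=\emptyset$ and $I_m=[m]$. For every $u>0$ we have $\{i:x_i\le u\}\supseteq I_{k(u)}$. Therefore

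$$G(x)\le\sum_nw_n\hat T_n,\qquad\sum_i\frac1{x_i}\le\sum_{t\in2^{U+\mathbb Z}}\frac{k(t)}t=2\sum_n\frac1{\hat T_n}.$$

By (5) and (6),

$$F_{\rm harm}\le\rho\Big(\sum_nw_nT_n\Big)\sum_n\frac1{T_n}\le2\rho\,\Lambda(c)F(c).$$

**The case of equality.** Sort $c$ increasingly. The $k$ smallest waiting times sum to at most $\tau_1+\dots+\tau_k$. Thus $D_k=\sum_{n\le k}(c_n/2-T_n)\ge0$, and $D_m=0$. By convexity,

$$\frac1{T_n}\ge\frac2{c_n}+\frac4{c_n^2}\Big(\frac{c_n}2-T_n\Big).$$

Since $4/c_n^2$ is nonincreasing, summation by parts gives $\Lambda(c)\ge1$.

Equality forces $T_n=c_n/2$ for all $n$. Then every $D_k$ vanishes, so $\tau_1\le\dots\le\tau_m$ almost surely. Taking $\theta$ just below $c_{k+1}$ shows that $c_k\mid c_{k+1}$. Conversely, a sorted harmonic vector has $T_n=c_n/2$. ∎

*Proof of Proposition 1.* Sort $c$ and put $w_i=g([i-1])-g([i])$. By submodularity,

$$g(I)=\sum_{i\notin I}\big(g(I\cup[i-1])-g(I\cup[i])\big)\ge\sum_{i\notin I}w_i.$$

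Hence $\chi(c)\ge\sum_iw_i\mathbb E\tau_i=G(c)/2$. Apply Lemma 3 with $x=c$. ∎

## Appendix D  Proof of Theorem 4

### D.1 Upper Bounds

We treat the random waiting times themselves as a candidate vector of periods. Let $Y=B(c)^{-1}\sum_i1/\tau_i$. Lemma 3 with $x=\tau$ gives $B(c)G(\tau)\ge2F_{\rm harm}/(\rho Y)$. By Lemma 2,

$$F(c)\ge\frac{2F_{\rm harm}}\rho\,\mathbb E\frac1Y.\tag{9}$$

Grouping equal periods gives $Y=\sum_jp_j/U_j$, where the $U_j$ are uniform on $(0,1]$ but may be dependent. We truncate as in the Stein–Weiss lemma on sums of weak-type functions [9]. For $\kappa>1$, let $E$ be the event that $p_j/U_j\le\kappa$ for all $j$. Then

$$\Pr(E)\ge1-\frac1\kappa,\qquad\mathbb E[Y\mathbf 1_E]\le\sum_j\int_{p_j/\kappa}^1\frac{p_j}u\,du=H(c)+\ln\kappa.$$

Cauchy–Schwarz gives $\Pr(E)^2\le\mathbb E[Y\mathbf 1_E]\,\mathbb E[1/Y]$. Together with (9),

$$\operatorname{Gain}(c)\le\frac\rho2\cdot\frac{H(c)+\ln\kappa}{(1-1/\kappa)^2}.$$

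Taking $\kappa=H(c)+2$ proves (2).

The entropy $H(c)$ is at most the logarithm of the number of distinct periods. This number is at most $m$, and at most the number of divisors of $\operatorname{lcm}(c)$. By Wigert's theorem [10, Theorem 317], an integer not exceeding $L_0$ has at most $2^{(1+o(1))\ln L_0/\ln\ln L_0}$ divisors. Both upper bounds in (3) follow.

### D.2 Lower Bounds

Let $n_0=\lceil\ln m\rceil$ and $y_n=n_0+n$. We use the quorum system with $w_n=1/\big((y_n-1)y_n\big)$, for which

$$g(I)=\frac1{n_0+|I|}-\frac1{n_0+m}.\tag{10}$$

**Lemma 4.** *In this system, $F_{\rm harm}\ge(1-o(1))\frac\rho2\ln^2m$.*

*Proof.* Let $c'$ be sorted and harmonic. By (8), $2F(c')\ge(\sum_nc'_n/y_n^2)(\sum_n1/c'_n)$. Rescale $c'$ to a real vector $x$ for which these two factors are equal. Their product is unchanged, so

$$\sqrt{2F(c')}\ge\frac12\sum_n\Big(\frac{x_n}{y_n^2}+\frac1{x_n}\Big)=\sum_n\frac{\cosh(\ln x_n-\ln y_n)}{y_n}.$$

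Distinct points of $Z=\{\ln x_n\}$ are at least $\ln2$ apart. Let $\phi(z)=\cosh\min\{1,\operatorname{dist}(z,Z)\}$. This function is bounded and Lipschitz with absolute constants, so $\phi(\ln y)/y$ has derivative $O(y^{-2})$ almost everywhere. Comparing the sum with an integral,

$$\sqrt{2F(c')}\ge\sum_n\frac{\phi(\ln y_n)}{y_n}\ge\int_{\ln(n_0+1)}^{\ln(n_0+m+1)}\phi(z)\,dz-O(1).$$

Between consecutive points of $Z$ at distance $2l$, the mean of $\phi$ is $l^{-1}\int_0^l\cosh\min\{1,u\}\,du$. This is nondecreasing in $l$. At $l=\frac12\ln2$ it equals

$$\frac{\sinh l}l=\frac1{\sqrt2\ln2}=\sqrt\rho.$$

At most two pieces of the integration range remain, neither with a point of $Z$ in its interior. On each, $\phi=\cosh1>\sqrt\rho$ except within distance $1$ of its ends. The integral is therefore at least $\sqrt\rho\,\ln(m/n_0)-O(1)$, uniformly in $c'$. ∎

**Lemma 5.** *Suppose that all $c_i$ lie in an interval $[c_*,2c_*]$, and that $c_ic_j/\gcd(c_i,c_j)^2\ge m^2$ for $i\ne j$. Then in this system $F(c)\le(1+o(1))\ln m$, uniformly over such $c$.*

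*Proof.* Fix $i\ne j$ and let $d=\gcd(c_i,c_j)$. Almost surely $\tau_i=z+dk_i$ and $\tau_j=z+dk_j$, with $z\in[0,d)$ and integers $k_i,k_j$. By the Chinese remainder theorem, given $z$, these integers are independent and uniform over $c_i/d$ and $c_j/d$ values.

As $z$ varies, $\Pr(\tau_i\le u\mid z)$ stays in an interval of length $d/c_i$, and likewise for $j$. So the events $\{\tau_i\le u\}$ and $\{\tau_j\le u\}$ have covariance at most $d^2/(4c_ic_j)\le m^{-2}$.

Let $N_u=\#\{i:\tau_i\le u\}$, $X=n_0+N_u$ and $\mu=\mathbb EX$. Then $\operatorname{Var}X\le\mathbb EN_u+1\le\mu$. Since $X\ge n_0$, the identity

$$\frac1X=\frac1\mu-\frac{X-\mu}{\mu^2}+\frac{(X-\mu)^2}{X\mu^2}$$

gives $\mathbb E[1/X]\le(1+1/n_0)/\mu$.

Write $B=B(c)$, and note that $Bc_*\le m$. We have $\mathbb EN_u=Bu$ for $u\le c_*$ and $\mathbb EN_u\ge Bc_*$ afterwards. For $u\ge2c_*$ we have $N_u=m$, so (10) vanishes. By (7),

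$$F(c)\le\Big(1+\frac1{n_0}\Big)\Big(\int_0^{c_*}\frac{B\,du}{n_0+Bu}+\frac{Bc_*}{n_0+Bc_*}\Big)\le\Big(1+\frac1{n_0}\Big)\big(\ln(1+m)+1\big).\qquad∎$$

By Lemmas 4 and 5, every $c$ that meets the hypotheses of Lemma 5 satisfies

$$\operatorname{Gain}(c)\ge(1-o(1))\frac{\ln m}{4\ln^22}.\tag{11}$$

For the first formula in (3), take $m$ distinct primes in $[c_*,2c_*]$ with $c_*$ large.

For the second, we need periods with a small common multiple. Let $k$ be large, and let $L_k$ be the product of the first $k$ primes exceeding $k$. These are among the first $2k$ primes, so each is $O(k\ln k)$ and $\ln L_k\sim k\ln k$.

Put $D=\lceil2k/\log_2k\rceil=o(k)$. Choose subsets of these primes greedily, so that any two have symmetric difference of size at least $D$. This is the Gilbert–Varshamov construction, and the number of subsets it yields is at least

$$2^k\Big/\sum_{j<D}\binom kj=2^{(1-o(1))k}.$$

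Assign to each subset the product of its primes. The products lie in $[1,L_k]$, which is covered by $O(k\ln k)$ intervals of the form $[c_*,2c_*]$. Some interval therefore contains $m=2^{(1-o(1))k}$ of them. Take these as the entries of $c$.

Then $\operatorname{lcm}(c)$ divides $L_k$. For $i\ne j$, the number $c_ic_j/\gcd(c_i,c_j)^2$ is the product over a symmetric difference, so it is at least $k^D\ge4^k\ge m^2$. Hence (11) gives $\operatorname{Gain}(c)\ge(1-o(1))\,k/(4\ln2)$. The largest $k$ with $L_k\le L_0$ satisfies $k\sim\ln L_0/\ln\ln L_0$, which completes the proof of Theorem 4. ∎

## Appendix E  Proof of Theorem 5

**The exact loss.** Write $s_{kh}=\sqrt h\sum_{n=1}^kz_n$, with independent standard Gaussian vectors $z_n$. Let $a_k$ be the action at step $k$, and put $A_{k,n}=h^{-1/2}\,\mathbb E[a_kz_n^\top]$.

This matrix vanishes for $k<n$, and its rows for variable $i$ change with $k$ only when $i$ ticks. Each column of $(A_{k,n})_{k\ge n}$ is therefore an admissible recovery path for a phase in $(n-1,n)$. Bessel's inequality gives

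$$\mathbb E|Cs_{kh}-Ma_k|^2\ge h\sum_{n=1}^k\|C-MA_{k,n}\|_F^2.\tag{12}$$

The expected loss during step $k$ is $h$ times the left side of (12), plus $h^2\|C\|_F^2/2$ from the motion within the step. The loss over the first $N$ steps is thus at least

$$h^2\sum_{n=1}^{N-L}\Big(\tfrac12\|C\|_F^2+\sum_{k=n}^{n+L-1}\|C-MA_{k,n}\|_F^2\Big)\ge h^2\sum_\xi\int_0^{N-L}K_\xi(\theta)\,d\theta.$$

Dividing by $Nh$ and letting $N\to\infty$ gives the lower bound $h\chi(c)$.

Conversely, minimizing paths exist, since each recovery problem is a finite least-squares problem. By the range condition, they can be held constant with zero gap from the next common tick onward. Use them as the columns of $A_{k,n}$, and set $a_k=\sqrt h\sum_{n\le k}A_{k,n}z_n$. This policy is $c$-persistent, attains equality in (12), and has average loss $h\chi(c)$.

**Upper bounds on the gain.** The function $g$ is again nonincreasing with $g([m])=0$, and the proof of Lemma 2 applies to each column $\xi$. Proposition 1 and the upper bounds in Theorems 3 and 4 used no other property of the system.

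**Lower bounds in (3).** It suffices to build a tracking system that satisfies (10) and has $\chi(c)=\mathbb EG(\tau)$ for all $c$. Give the state one coordinate $s_J$ for each nonempty $J\subseteq[m]$. Give variable $i$ one component $a^i_J$ for each $J$ containing $i$. Use the loss rate

$$\sum_{J\ne\emptyset}\omega_J\Big(s_J-\sum_{i\in J}a_J^i\Big)^2,\qquad\omega_J=\int_0^1z^{n_0-1+m-|J|}(1-z)^{|J|}\,dz.$$

A disturbance in coordinate $J$ cannot be reduced before a member of $J$ ticks, and the first member to tick can cancel it. Its recovery cost is $\omega_J\min_{i\in J}\tau_i$, so $\chi(c)=\mathbb EG(\tau)$. By the binomial theorem,

$$g(I)=\sum_{\emptyset\ne J\subseteq[m]\setminus I}\omega_J=\int_0^1z^{n_0-1}\big(z^{|I|}-z^m\big)\,dz=\frac1{n_0+|I|}-\frac1{n_0+m}.$$

This is (10), so Appendix D.2 applies unchanged. ∎
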